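\documentclass[12pt]{article}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\supp}{{\rm supp\,}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{Quantile sets for finitely many orders need not determine a compactly supported bivariate distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the set-valued quantiles for a family of closed convex cones in the plane determine every compactly supported distribution if, and only if, the family is infinite. For each finite family and each finite $k$, two $k$ times continuously differentiable densities supported on a disc are constructed whose quantile sets agree at all levels and for all cones of the family. Their total variation distance can be arbitrarily close to one. The cone $\{0\}$ is admitted, so Tukey's halfspace depth does not characterize compactly supported bivariate densities. Moreover, for the componentwise order and each $\delta > 0$, there is a single lower cone distribution function shared by compactly supported distributions whose copulas approximate every copula within $\delta$.
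\end{abstract}

\section{Introduction}

The subject of this paper is the question whether a bivariate distribution can be recovered from its set-valued quantiles. These quantiles were introduced by Hamel and Kostner \cite{HK18}. They depend on a convex cone $C$ which models an order for the data, and they are the upper level sets of the lower cone distribution function; see also \cite{AH20}. For $C = \{0\}$, one obtains Tukey's halfspace depth and its depth regions. Algorithms are available in \cite{HK22, LW23}, and applications to ranking are developed in \cite{HK23}.

On the real line, nothing is lost when a distribution is replaced by its quantiles. In \cite{HK22}, two populations are compared by means of their bivariate quantile sets, and the paper closes by asking how the new objects are related to dependence structures and copulas. For both purposes, one needs to know how much of a distribution its quantile sets retain.

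Theorem \ref{ThmMain} below states that a family of closed convex cones in $\R^2$ determines all compactly supported distributions precisely if it is infinite. The main work is the negative half, Theorem \ref{ThmFinite}. For any finite family, which may for instance contain $C$, $-C$ and $\{0\}$ at the same time, it provides two densities with identical quantile sets. They are positive in the interior of a disc and zero elsewhere, they have any prescribed finite number of continuous derivatives, and their total variation distance is as close to one as desired.

For $C = \{0\}$, the question is known as the halfspace depth characterization problem \cite{Nagy20, NSW19}. The depth distinguishes finitely supported distributions \cite{SR99, Koshevoy02, LN21} and distributions with smooth depth contours \cite{KZ10}. Nagy \cite{Nagy21} found different distributions with the same depth, but they do not have a finite mean. Uniqueness for absolutely continuous distributions with compact support has been attributed to \cite{Koshevoy03}; the reader may consult \cite{Nagy20} for a critical review of this and related claims. To the best of the author's knowledge, this case has remained open. Corollary \ref{CorTukey} answers it in the negative.

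Concerning dependence, heavy tails are known to conceal the copula. The inequality for Pareto variables without a mean in \cite{CEW25} implies that, after a change of sign, an independent and a comonotone pair have the same lower cone distribution function for the componentwise order. Theorem \ref{ThmCopula} shows that, up to an arbitrarily small error in the copula, this happens with bounded support and for all copulas simultaneously.

Several ingredients are classical. The positive half of Theorem \ref{ThmMain} reduces to R\'enyi's theorem on projections \cite{Renyi52}. Functions whose Radon transform is supported near the tangents of an ellipse are familiar from the interior problem of tomography \cite[Sect. VI.4]{Natterer86}, \cite{Boman21}, and directional derivatives are the standard way to annihilate finitely many projections \cite{SSW77}. That only minimizing halfplanes matter also underlies \cite{Nagy21}. The new steps are to use circles which all pass through one boundary point of the support, and to construct a density for which the tangents of most of these circles are not minimizing.

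Section \ref{SecCones} fixes the notation. Section \ref{SecDet} states the main results and proves the positive ones. The construction occupies Section \ref{SecConstruction}, and copulas are treated in Section \ref{SecCopula}.

\section{Cones and cone distribution functions in the plane}
\label{SecCones}

Throughout, a cone is a closed convex cone $C \subsetneq \R^2$ with $0 \in C$, a distribution is a Borel probability measure on $\R^2$, and smooth means infinitely differentiable. Let $C^+ = \{w \in \R^2 \mid \forall z \in C \colon w^\top z \geq 0\}$ be the dual cone and $S(C)$ the set of its unit vectors. There are four cases.

1. If $C = \{0\}$, then $S(C)$ is the unit circle.

2. If $C$ is a ray or is generated by two linearly independent vectors, then $S(C)$ is a closed arc with length in $(0, \pi]$.

3. If $C$ is a line, then $S(C)$ consists of two antipodal points.

4. If $C$ is a halfplane, then $S(C)$ is a single point.

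Let $V(C)$ be the boundary of $S(C)$ relative to the unit circle. It has at most two elements, and at most three cones share the same set $V(C)$. Hence a family $\K$ of cones is infinite if, and only if, $V(\K) := \bigcup_{C \in \K} V(C)$ is infinite.

\begin{definition}[\cite{HK18}]
For a distribution $P$, a vector $w \neq 0$ and a cone $C$, set
\[
F_{P,w}(z) = P\{x \in \R^2 \mid w^\top x \leq w^\top z\} \quad \text{and} \quad F_{P,C}(z) = \inf_{w \in S(C)} F_{P,w}(z).
\]
The function $F_{P,C}$ is the lower $C$-distribution function of $P$, and the sets $Q^-_{P,C}(p) = \{z \in \R^2 \mid F_{P,C}(z) \geq p\}$, $p \in [0,1]$, are its lower $C$-quantiles.
\end{definition}

Two distributions have the same lower $C$-quantiles at all levels exactly if they have the same lower $C$-distribution function. Both objects are equivariant under invertible affine maps if the linear part is also applied to the cone. The function $F_{P,\{0\}}$ is the halfspace depth.

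\section{Families of cones which determine a distribution}
\label{SecDet}

\begin{theorem}
\label{ThmMain}
Let $\K$ be a family of cones in $\R^2$ and $k \geq 0$ an integer. The following statements are equivalent.

(a) $\K$ is infinite.

(b) If $P$ has compact support and $P'$ is any distribution with $F_{P,C} = F_{P',C}$ for all $C \in \K$, then $P = P'$.

(c) If $P$ and $P'$ have compactly supported, $k$ times continuously differentiable densities and $F_{P,C} = F_{P',C}$ for all $C \in \K$, then $P = P'$.
\end{theorem}

The implication (c) $\Rightarrow$ (a) will be established in the following stronger form.

\begin{theorem}
\label{ThmFinite}
Let $\K$ be a finite family of cones in $\R^2$, $k \geq 0$ an integer, $\delta \in (0,1)$ and $B \subseteq \R^2$ a non-empty compact set. Then there are a closed disc $D \supseteq B$ and probability densities $f_\tau$, $\tau \in [-1,1]$, depending affinely on $\tau$, with the following properties.

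(1) Each $f_\tau$ is positive on $\Int D$ and zero elsewhere. It is $k$ times continuously differentiable on $\R^2$ and smooth away from one boundary point of $D$.

(2) One has $\frac12 \int |f_1 - f_{-1}| \, dx > 1 - \delta$.

(3) Let $\mu$ be a distribution concentrated on $B$, $\lambda \in (0,1]$ and $P_\tau = (1-\lambda)\mu + \lambda f_\tau \, dx$. Then, for every $C \in \K$, the function $F_{P_\tau, C}$ does not depend on $\tau$.
\end{theorem}

The proof is given in Section \ref{SecConstruction}.

\begin{corollary}
\label{CorTukey}
For each integer $k \geq 0$, the compactly supported, $k$ times continuously differentiable probability densities on $\R^2$ which share their halfspace depth with another such density are $L^1$-dense in the set of all probability densities.
\end{corollary}

{\sc Proof.} Approximate a given density by a smooth one with compact support, and let $\mu$ be the corresponding distribution. Apply Theorem \ref{ThmFinite} with $\K = \{\{0\}\}$, $B = \supp \mu$ and small $\lambda$. \pend

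The positive half of Theorem \ref{ThmMain} rests on the next observation.

\begin{proposition}
\label{PropMarginal}
If $v \in V(C)$, then $F_{P,C}$ determines the law of $v^\top x$ under $P$.
\end{proposition}

{\sc Proof.} Since $v$ is a boundary point of $C^+$, there is a unit vector $b \perp v$ with $w^\top b \geq 0$ for all $w \in C^+$. We claim that
\begin{equation}
\label{EqLimit}
\lim_{t \to \infty} F_{P,C}(z + tb) = \min\{F_{P,w}(z) \mid w \in S(C) \cap \{v, -v\}\}.
\end{equation}
The right hand side is an upper bound for every $t$. Conversely, let $w = w'v + w''b \in S(C)$, so that $w'' \geq 0$, and consider the halfplane $\{x \mid w^\top x \leq w^\top(z+tb)\}$. If $w' \geq 0$, it contains all $x$ with $v^\top x \leq v^\top z$ and $b^\top (x - z) \leq t$. If $w' < 0$ and $-v \in S(C)$, one argues in the same way with $-v$. If $-v \notin S(C)$, there is $\gamma > 0$ such that $w'' \geq \gamma$ whenever $w' < 0$, and then the halfplane contains the disc with center $z$ and radius $\gamma t$. These bounds are uniform in $w$ and yield \eqref{EqLimit}.

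Put $y = v^\top x$. If $-v \notin S(C)$, then \eqref{EqLimit} gives the distribution function of $y$. Otherwise, it gives $d(s) = \min\{P(y \leq s), P(y \geq s)\}$. Choose $s_0$ with $d(s_0) \geq 1/2$, i.e., a median. Then $d(s) = P(y \leq s)$ for $s < s_0$ and $d(s) = P(y \geq s)$ for $s > s_0$, which again determines the law. \pend

{\sc Proof of Theorem \ref{ThmMain}.} (a) $\Rightarrow$ (b): By Proposition \ref{PropMarginal}, $P$ and $P'$ have the same projections onto infinitely many lines through the origin. Two of them suffice to see that $P'$ has compact support. As in \cite{Renyi52}, for each $j$ the homogeneous polynomial $v \mapsto \int (v^\top x)^j \, d(P - P')$ vanishes on infinitely many lines and hence identically. So all moments agree and $P = P'$.

(b) $\Rightarrow$ (c) is trivial, and (c) $\Rightarrow$ (a) follows from Theorem \ref{ThmFinite} with $\lambda = 1$. \pend

Among finite data sets, in contrast, one cone of the type considered in \cite{HK22} is enough.

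\begin{proposition}
\label{PropFiniteData}
Let $C$ be generated by two linearly independent vectors. If $P$ and $P'$ have finite support and $F_{P,C} = F_{P',C}$, then $P = P'$.
\end{proposition}

{\sc Proof.} One may assume that $C = \R^2_+$ and that both supports lie in $\Int \R^2_+$. Let $e^1, e^2$ be the standard unit vectors and $\Pi(x) = x/(1 + x_1 + x_2)$. Let $\tilde P$ be the average of the image of $P$ under $\Pi$ and the two point masses at $e^1$, $e^2$. The halfspace depth of $\tilde P$ is $0$ outside the triangle with vertices $0, e^1, e^2$, and it is $1/3$ on the segment $[e^1, e^2]$.

The remaining points are $\Pi(z)$ with $z \in \R^2_+$. The closed halfplanes with $\Pi(z)$ on the boundary are $\{y \mid w^\top y \leq (1 - y_1 - y_2) w^\top z\}$ with $w \neq 0$. Such a halfplane contains $e^i$ precisely if $w_i \leq 0$, and its mass is $F_{P,w}(z)/3$ if $w_1, w_2 > 0$. Since $w \mapsto F_{P,w}(z)$ is upper semicontinuous, the depth at $\Pi(z)$ equals $F_{P,C}(z)/3$.

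Thus $\tilde P$ and $\tilde P'$ have the same halfspace depth. Finitely supported distributions with this property are equal \cite{SR99, Koshevoy02, LN21}, hence $P = P'$. \pend

\section{The construction}
\label{SecConstruction}

The densities will have the form $f_\tau = f^* + g + \tau h$. The function $h$ has integral zero over all halfplanes except those bounded by certain tangents to a family of circles. The base density $f^*$ and the small ripple $g$ ensure that these tangents never yield the infimum in the definition of $F_{P,C}$.

Let $D_r$ be the closed disc with center $(0,r)$ and radius $r$. All these discs touch the $x_1$-axis at the origin. Set
\[
u_\theta = (\sin\theta, -\cos\theta)^\top, \quad a(\theta) = 1 - \cos\theta, \quad H(\theta, r) = \{x \in \R^2 \mid u_\theta^\top x \geq r a(\theta)\}.
\]
For $\theta \in (0, 2\pi)$ and $r > 0$, the halfplane $H(\theta, r)$ touches $D_r$ from outside and misses all smaller discs of the family. Its boundary is denoted by $L(\theta, r)$. Except for the horizontal lines below the origin, every line equals $L(\theta, r)$ for some $\theta \in (0, 2\pi)$ and $r \geq 0$.

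\medskip
{\bf Standing assumption.} The data of Theorem \ref{ThmFinite} are fixed, $n := k+1$ and $V := V(\K)$. After a rotation, $V$ contains no vertical vector. Fix $\alpha \in (0, \pi/6]$ such that
\begin{equation}
\label{EqAlpha}
\pm u_\theta \notin V \quad \text{for} \quad |\theta - \pi| \leq \alpha
\end{equation}
and such that each arc among the sets $S(C)$, $C \in \K$, has length at least $2\alpha$. Translations and dilations leave the cones unchanged, so it is also assumed that $B \subseteq \Int D_{1/2}$. The disc in the theorem will be $D = D_2$.

\subsection{Functions hidden from most halfplanes}

A point $x$ with $x_2 > 0$ lies on the boundary of $D_r$ for $r = \rho(x) := |x|^2/(2x_2)$. The outer unit normal there is $\nu(x) := (x_1, x_2 - \rho(x))^\top/\rho(x)$. For an integer $m \geq 1$ and a smooth function $\kappa \colon \R \to \R$ vanishing on $[2, \infty)$, define
\[
[\kappa]_m(x) = x_2^{m - 1/2} \kappa(\rho(x)) \quad \text{if } x_2 > 0, \qquad [\kappa]_m(x) = 0 \quad \text{otherwise}.
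\]

\begin{lemma}
\label{LemRegular}
(a) The function $[\kappa]_m$ vanishes outside $\Int D_2$, is smooth away from the origin and is $m-1$ times continuously differentiable on $\R^2$.

(b) Let $T$ be a homogeneous polynomial of degree $q \geq 1$ and $T(\partial)$ the associated differential operator. For $x_2 > 0$ and $\rho = \rho(x)$, one has
\[
T(\partial)[\kappa]_{n+q}(x) = x_2^{n-1/2}\Big(\rho^q \, T(\nu(x)) \, \kappa^{(q)}(\rho) + O\big(\max_{j < q} |\kappa^{(j)}(\rho)|\big)\Big),
\]
where the implied constant only depends on $n$ and $T$.
\end{lemma}{\sc Proof.} One has $\nabla\rho = (x_1, x_2 - \rho)^\top/x_2$. By induction, each partial derivative of order $q$ of $[\kappa]_m$ has the form $x_2^{m-q-1/2} \sum_{j \leq q} R_j(x, \rho) \kappa^{(j)}(\rho)$ with polynomials $R_j$, where $R_q$ is the corresponding monomial in $(x_1, x_2 - \rho)^\top = \rho\nu$. Since $x$ and $\rho$ are bounded on $\Int D_2$, this gives (b). It also shows that the derivatives of order at most $m-1$ tend to zero at the origin, which is the only point of $D_2$ on the $x_1$-axis. This gives (a). \pend

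For an integrable function $f$, $\theta \in (0, 2\pi)$ and $r \geq 0$, put
\[
G_f(\theta, r) = \int_{H(\theta, r)} f \, dx \quad \text{and} \quad \Gamma_f(\theta, r) = \frac{G_f(\theta, r)}{a(\theta)^{n+1}}.
\]
A test function is a smooth function on $\R$ with compact support in $(0,2)$. Its Abel transform
\[
\A\psi(r) = \int_0^\infty \psi(r+t) \, t^{-1/2} \, dt
\]
is smooth and vanishes to the right of $\supp\psi$. One has $(\A\psi)' = \A\psi'$, and $|\A\psi| \leq 3 \sup|\psi|$ on $[0, \infty)$.

\begin{lemma}[the tangent lemma]
\label{LemTangent}
Let $m \geq 1$. There are polynomials $p_{m,0}, \ldots, p_{m,m}$ in two variables, with $p_{m,m}(a,r) = \gamma_m r^m$ and $\gamma_m > 0$, such that for each test function $\Psi$ the function $f = [\A\Psi^{(m+2)}]_m$ satisfies
\begin{equation}
\label{EqTangent}
G_f(\theta, r) = a(\theta)^{m+1} \sum_{i=0}^m p_{m,i}(a(\theta), r) \, \Psi^{(i)}(r).
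\end{equation}
\end{lemma}

{\sc Proof.} One has $2cx_2 - |x|^2 = 2x_2(c - \rho(x))$ for $x_2 > 0$. Therefore, $m$ integrations by parts give
\[
f(x) = (-1)^m d_m \int_0^2 \Psi^{(2m+2)}(c) \, (2cx_2 - |x|^2)_+^{m-1/2} \, dc
\]
for all $x \in \R^2$, with a constant $d_m > 0$. The kernel equals $(c^2 - |x - (0,c)|^2)_+^{m-1/2}$. Its integral along a chord of $D_c$ which cuts off a cap of height $t$ is $d'_m \, t^m (2c-t)^m$, where $d'_m = \int_{-1}^1 (1-s^2)^{m-1/2} ds$.

Write $a = a(\theta)$. The set $H(\theta, r) \cap D_c$ is a cap of height $(c-r)a$ if $c > r$, and a null set otherwise. Hence
\[
G_f(\theta, r) = (-1)^m d_m d'_m \, a^{m+1} \int_r^\infty \Psi^{(2m+2)}(c) R(c) \, dc
\]
with $R(c) = \int_0^{c-r} t^m (2c - at)^m \, dt$. This is a polynomial in $(a,r,c)$ of degree at most $2m+1$ in $c$. Integrating by parts $2m+2$ times, one gets
\[
\int_r^\infty \Psi^{(2m+2)}(c) R(c) \, dc = \sum_{j=0}^{2m+1} (-1)^{j+1} \, \Psi^{(2m+1-j)}(r) \, R^{(j)}(r).
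\]
Finally, $R^{(j)}(r) = 0$ for $j \leq m$ and $R^{(m+1)}(r) = m! \, (2r)^m$. \pend

\begin{definition}
Let $E \subseteq (0,2)$ be compact. A continuous function $h$ with support in $D_2$ is called hidden outside $E$ if $\Gamma_h$ extends to a smooth function on $[0, 2\pi] \times [0, \infty)$ which vanishes for $r \notin E$. In this case, $\|h\|$ denotes the largest absolute value taken by $\Gamma_h$ and its first partial derivatives.
\end{definition}

Such a function satisfies $\int h \, dx = G_h(\pi, 0) = 0$. Passing to complements, one sees that its integral over any halfplane is at most $2^{n+1}\|h\|$ in absolute value. This integral is zero unless the boundary of the halfplane is $L(\theta, r)$ with $\theta \in (0, 2\pi)$ and $r \in E$. By Lemma \ref{LemTangent}, $[\A\Psi^{(n+2)}]_n$ is hidden outside $\supp\Psi$.

\subsection{The base density}

Let $\kappa_0$ be smooth, positive on $(-\infty, 2)$ and zero on $[2, \infty)$. For small $\eta > 0$, set
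\[
I = [1-\eta, 1+\eta] \quad \text{and} \quad J = [1-2\eta, 1+2\eta],
\]
and let $\kappa_1 \geq 0$ be a non-zero test function with support in $I$. Both functions are normalized such that $[\kappa_0]_n$ and $[\kappa_1]_n$ are probability densities. Let $b$ be a smooth probability density which is even in $x_1$ and supported in the two discs with radius $\eta$ and centers $(\pm 1, 2 + 10\eta)$. For $\sigma \in (0, 1/2)$, define
\[
f^* = (1 - 2\sigma)[\kappa_1]_n + \sigma [\kappa_0]_n + \sigma b.
\]
The mass of a halfplane which rotates around $z$ is denoted by
\[
M_{f,z}(\theta) = \int_{\{x \mid u_\theta^\top (x - z) \geq 0\}} f \, dx.
\]

\begin{lemma}
\label{LemBase}
One can choose $\sigma < \delta/5$ and $\eta < \alpha/20$ such that the following holds.

(a) $\Gamma_{f^*}$ extends to a smooth function on $[0, 2\pi] \times J$ with $\Gamma_{f^*} > 0$ and $\partial_r \Gamma_{f^*} < 0$.

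(b) $G_{f^*}(2\pi - \theta, r) = G_{f^*}(\theta, r)$, and $\partial_\theta G_{f^*} > 0$ on $(0, \pi) \times J$.

(c) For $r \in J$ and $z = (0, 2r)$, one has
\[
M_{f^*,z}(\pi + 20\eta) < M_{f^*,z}(\pi) < M_{f^*,z}(\pi + \alpha).
\]
\end{lemma}

{\sc Proof.} Use the coordinates $x = (0,c)^\top + c \, u_{2\phi}$ with $c > 0$ and $\phi \in (0, \pi)$. Then $\rho(x) = c$, $\nu(x) = u_{2\phi}$, $x_2 = 2c\sin^2\phi$ and $dx = 4c \sin^2\phi \, dc \, d\phi$. Thus
\begin{equation}
\label{EqPolar}
[\kappa]_n \, dx = \tilde\kappa(c) \sin^{2n+1}\phi \, dc \, d\phi \quad \text{with} \quad \tilde\kappa(c) = 2(2c)^{n+1/2}\kappa(c).
\end{equation}
Take $\kappa = (1-2\sigma)\kappa_1 + \sigma\kappa_0$, $r \in J$ and $\vartheta = \theta/2$. The point $x$ belongs to $H(\theta, r)$ if, and only if, $\sin^2(\phi - \vartheta) \leq (1 - r/c)\sin^2\vartheta$. Therefore,
\begin{equation}
\label{EqArc}
G_{[\kappa]_n}(\theta, r) = \int_r^2 \tilde\kappa(c) \int_{\vartheta - \Delta}^{\vartheta + \Delta} \sin^{2n+1}\phi \, d\phi \, dc, \quad \Delta = \arcsin\big(\sqrt{1 - r/c} \, \sin\vartheta\big).
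\end{equation}

(a) The substitution $\sin(\phi - \vartheta) = s \sin\vartheta$ and the identity $a(\theta) = 2\sin^2\vartheta$ turn \eqref{EqArc} into
\[
\Gamma_{[\kappa]_n}(\theta, r) = \frac{1}{2^{n+1}} \int_{-1}^1 \frac{\big(\sqrt{1 - s^2\sin^2\vartheta} + s\cos\vartheta\big)^{2n+1}}{\sqrt{1 - s^2\sin^2\vartheta}} \int_{r/(1-s^2)}^\infty \tilde\kappa(c) \, dc \, ds.
\]
Only $s^2 \leq 1 - r/2$ contributes. There, the fraction is smooth and positive for all $\vartheta \in [0, \pi]$. Since $\tilde\kappa > 0$ on $(0,2)$, assertion (a) holds for $[\kappa]_n$. The function $G_b$ is smooth, non-negative and non-increasing in $r$, and it vanishes for $\theta$ near $0$ and $2\pi$. So (a) holds for $f^*$.

(b) The symmetry is clear. With $s_\pm = \sin^{2n+1}(\vartheta \pm \Delta)$, the $\vartheta$-derivative of the inner integral in \eqref{EqArc} is $(s_+ - s_-) + (s_+ + s_-)\partial_\vartheta\Delta$. Both terms are positive for $\vartheta < \pi/2$ and $c > r$. Moreover, for $x \in \supp b$, the condition $x \in H(\theta, r)$ reads $u_\theta^\top(x - (0,r)^\top) \geq r$. It defines an arc of angles which contains $\pi$, but not $0$. Hence $G_b$ is non-decreasing in $\theta$ on $(0, \pi)$.

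(c) As $\eta \to 0$, the measure $[\kappa_1]_n \, dx$ converges weakly to the distribution on the boundary of $D_1$ with density proportional to $\sin^{2n+1}\phi$. This limit gives mass zero to every line and to $\{x_2 \geq 2\}$. It gives a mass $m_0 > 0$ to $\{x \mid u_{\pi+\alpha}^\top (x - (0,2)^\top) \geq 0\}$. Fix $\sigma < \delta/5$ with $2\sigma < (1 - 2\sigma)m_0$.

For small $\eta$, the halfplane in $M_{f^*,z}(\pi)$ contains both discs which carry $b$. The one in $M_{f^*,z}(\pi + 20\eta)$ contains the left disc and misses the right one, since $2 + 10\eta - 2r \in [6\eta, 14\eta]$. Let $m_1 \leq 1$ be the integral of $[\kappa_0]_n$ over $\{x_2 \geq 2\}$. Then, uniformly in $r \in J$ as $\eta \to 0$,
\begin{gather*}
M_{f^*,z}(\pi + 20\eta) \to \sigma m_1 + \sigma/2, \qquad M_{f^*,z}(\pi) \to \sigma m_1 + \sigma, \\
M_{f^*,z}(\pi + \alpha) \geq (1 - 2\sigma)m_0 - o(1).
\end{gather*}
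So every sufficiently small $\eta$ works. \pend

From now on, $\sigma$, $\eta$ and $f^*$ are fixed. Note that $\supp b \subseteq \Int D_2$ and $J \subseteq (1/2, 3/2)$.

\subsection{The ripple and the rotation lemma}

Choose smooth $1$-periodic functions $\Omega$ and $Z$ with disjoint supports such that $\Omega \not\equiv 0$, $0 \leq Z \leq 1$ and $\int_0^1 Z > 1 - \sigma$. Since $\Omega$ is periodic and not constant, $\Omega^{(n)}$ takes both signs. Let $\chi$ be a test function with support in $J$ which equals $1$ on a neighborhood of $I$. For $\eps > 0$, define
\begin{gather*}
\Psi_\eps(r) = \eps^{n + 7/4} \chi(r) \, \Omega(r/\eps), \qquad g_\eps = [\A\Psi_\eps^{(n+2)}]_n, \\
E_\eps = \{r \in I \mid r/\eps \in \supp Z\}.
\end{gather*}
By Lemma \ref{LemTangent}, $g_\eps$ is hidden outside $\supp\Psi_\eps$, which is disjoint from $E_\eps$. The same lemma gives $\|g_\eps\| = O(\eps^{3/4})$ and, for $r$ in a fixed neighborhood of $I$,
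\begin{equation}
\label{EqRipple}
\Gamma_{g_\eps}(\theta, r) = \eps^{7/4}\big(\gamma_n r^n \, \Omega^{(n)}(r/\eps) + O(\eps)\big).
\end{equation}
Splitting the Abel integral at $t = \eps$ and integrating the second part by parts, one finds $|\A\psi'| \leq 2\eps^{1/2}\sup|\psi'| + 2\eps^{-1/2}\sup|\psi|$. Apply this to $\psi = \Psi_\eps^{(n+1)}$. Since $\kappa_0$ has a positive lower bound on $[0, 3/2]$, the result is
\begin{equation}
\label{EqRippleSmall}
|g_\eps| \leq O(\eps^{1/4}) \, [\kappa_0]_n.
\end{equation}
The exponent $7/4$ exceeds $3/2$, which produces \eqref{EqRippleSmall}. It is less than $2$, which is what the next lemma needs.

\begin{lemma}[the rotation lemma]
\label{LemRotation}
There are $\beta \in (0, \alpha)$ and $\eps_0 > 0$ with the following property. Let $0 < \eps \leq \eps_0$, let $h$ be hidden outside $E_\eps$ with $\|h\| \leq \eps$, and put $f = f^* + g_\eps + h$. Let $\theta_0 \in (0, 2\pi)$, $r_0 \in E_\eps$ and $z \in L(\theta_0, r_0)$. Then $M := M_{f,z}$ is differentiable at $\theta_0$. If $M'(\theta_0) = 0$, then $M - M(\theta_0)$ takes both signs

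(a) on $[\pi - \alpha, \pi + \alpha]$ in case $|\theta_0 - \pi| \leq \beta$,

(b) on each of $[\theta_0 - \alpha, \theta_0]$ and $[\theta_0, \theta_0 + \alpha]$ in case $|\theta_0 - \pi| > \beta$.

It does so at angles $\theta$ for which $\{x \mid u_\theta^\top(x - z) \geq 0\}$ misses $D_{1/2}$.
\end{lemma}

{\sc Proof.} Set $r_z(\theta) = u_\theta^\top z/a(\theta)$. Then $r_z(\theta_0) = r_0$ and $M(\theta) = G_f(\theta, r_z(\theta))$ near $\theta_0$. So $M$ is differentiable at $\theta_0$, and $M'(\theta_0) = 0$ means
\begin{equation}
\label{EqCritical}
\partial_\theta G_f(\theta_0, r_0) + r_z'(\theta_0) \, \partial_r G_f(\theta_0, r_0) = 0.
\end{equation}

(a) By Lemma \ref{LemBase}, $\partial_\theta G_{f^*}(\pi, r) = 0$ and $\partial_r G_{f^*}(\pi, r) < 0$ for $r \in J$. Moreover, $\|g_\eps + h\| = O(\eps^{3/4})$. Hence \eqref{EqCritical} forces $r_z'(\theta_0) \to 0$ uniformly as $\beta, \eps \to 0$. Since
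\[
z = r_0 a(\theta_0) \, u_{\theta_0} + \big(r_0 a'(\theta_0) + r_z'(\theta_0) a(\theta_0)\big) \, u_{\theta_0 + \pi/2},
\]
it follows that $z - (0, 2r_0)^\top \to 0$ uniformly.

The function $(z, \theta) \mapsto M_{f^*,z}(\theta)$ is continuous, and $|M - M_{f^*,z}| = O(\eps^{3/4})$. The inequalities in Lemma \ref{LemBase} (c) hold with a uniform margin on the compact set $J$. Consequently,
\[
M(\pi + 20\eta) < M(\theta_0) < M(\pi + \alpha)
\]
if $\beta$ and $\eps_0$ are small. Both halfplanes miss $D_{1/2}$ because $(2r_0 - 1/2)\cos\alpha > 1$. This fixes $\beta$, while $\eps_0$ may still be decreased.

(b) The reflection $x_1 \mapsto -x_1$ preserves $f^*$, $g_\eps$ and the assumptions on $h$. So let $\theta_0 \in (0, \pi - \beta]$. All constants below are independent of $\eps$, $h$, $\theta_0$, $r_0$ and $z$. To obtain this uniformity as $\theta_0 \to 0$, the angle is rescaled. For $|\xi| \leq 1/2$, put $\theta = \theta_0(1 + \xi)$ and
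\[
\hat a(\xi) = \frac{a(\theta)}{a(\theta_0)}, \qquad \hat r(\xi) = r_z(\theta), \qquad U_f(\xi, r) = \hat a(\xi)^{n+1} \, \Gamma_f(\theta, r).
\]
Define $U_{f^*}$, $U_{g_\eps}$ and $U_h$ in the same way. As long as $\hat r(\xi) \in J$, one has
\[
M(\theta) = a(\theta_0)^{n+1} \, U_f(\xi, \hat r(\xi)).
\]

The function $a(\theta)/\theta^2$ is smooth and positive on $[0, 3\pi/2]$. Hence $\hat a$, $1/\hat a$ and $U_{f^*}$ (for $r \in J$) are uniformly bounded together with their derivatives up to order two. The first derivatives of $U_h$ are $O(\eps)$. Next,
\[
\partial_\xi U_{f^*}(0, r) = \frac{\theta_0 \, \partial_\theta G_{f^*}(\theta_0, r)}{a(\theta_0)^{n+1}}
\]
is positive for $(\theta_0, r) \in (0, \pi - \beta] \times J$. It extends continuously to $\theta_0 = 0$ with the value $(2n+2)\Gamma_{f^*}(0, r) > 0$, so it has a positive lower bound. The same is true for $-\partial_r U_{f^*}(0, r)$ by Lemma \ref{LemBase} (a).

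Since $U_{g_\eps}$ vanishes for $r$ near $r_0$, equation \eqref{EqCritical} says
\begin{equation}
\label{EqCriticalScaled}
\partial_\xi (U_{f^*} + U_h)(0, r_0) + \hat r'(0) \, \partial_r (U_{f^*} + U_h)(0, r_0) = 0.
\end{equation}
For small $\eps$, this implies $c_1 \leq \hat r'(0) \leq c_2$ with constants $c_1, c_2 > 0$. The function $s = \hat a \hat r = u_\theta^\top z/a(\theta_0)$ solves $s'' = -\theta_0^2 s$, and $s(0)$, $s'(0)$ are uniformly bounded. Therefore, $\hat r = s/\hat a$ is uniformly bounded together with its first two derivatives.

Now restrict $\xi$ to $|\xi| \leq 2\eps/c_1$. For small $\eps$, one has $|\theta - \theta_0| \leq \alpha$ and $\hat r' \geq c_1/2$, and $\hat r(\xi)$ stays in the part of $J$ where \eqref{EqRipple} is valid. In particular, the corresponding halfplanes miss $D_{1/2}$. By \eqref{EqCriticalScaled}, the derivative of $\xi \mapsto U_{f^*}(\xi, \hat r(\xi))$ at $0$ is $O(\eps)$. Its second derivative is bounded, so this function varies by $O(\eps^2)$. The same bound holds for the variation of $U_h(\xi, \hat r(\xi))$. With \eqref{EqRipple}, one arrives at
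\[
\frac{M(\theta) - M(\theta_0)}{a(\theta_0)^{n+1}} = \eps^{7/4} \, \gamma_n \, \hat a(\xi)^{n+1} \, \hat r(\xi)^n \, \Omega^{(n)}(\hat r(\xi)/\eps) + O(\eps^2).
\]
On each side of $\xi = 0$, the argument $\hat r(\xi)/\eps$ runs through a full period. So $\Omega^{(n)}$ attains its positive maximum and its negative minimum on each side, and at these points the first term dominates. \pend

\begin{proposition}
\label{PropInvisible}
Let $0 < \eps \leq \eps_0$, and let $h$ be hidden outside $E_\eps$ with $\|h\| \leq \eps$ and $|h| \leq f^* + g_\eps$. Assume that $h$ has integral zero over every halfplane whose boundary is orthogonal to an element of $V$. Then the functions $f_\tau = f^* + g_\eps + \tau h$, $\tau \in [-1,1]$, are probability densities with property (3) of Theorem \ref{ThmFinite}.
\end{proposition}

{\sc Proof.} The functions $f_\tau$ are non-negative, and $g_\eps$ and $h$ have integral zero. Fix $\mu$, $\lambda$, $C \in \K$ and $z \in \R^2$. Let $W$ be the set of all $w \in S(C)$ for which $h$ has a non-zero integral over $\{x \mid w^\top x \leq w^\top z\}$. For $w \in S(C) \setminus W$, the value $F_{P_\tau, w}(z)$ does not depend on $\tau$. It is therefore enough to show, for each $\tau$, that
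\[
\inf_{w \in S(C)} F_{P_\tau, w}(z) = \inf_{w \in S(C) \setminus W} F_{P_\tau, w}(z).
\]

Suppose the left hand side is smaller. Then it equals the infimum over the closure $\overline W$. For $w \in W$, the line through $z$ with normal $w$ is tangent to some $D_r$ with $r \in E_\eps$. For $w \in \overline W$, this line consequently misses $\Int D_{1/2} \supseteq B$ and is a $P_\tau$-null set. So $w \mapsto F_{P_\tau, w}(z)$ is continuous on $\overline W$ and attains the infimum at some $w_0$. By the supposition, $w_0 \in W$.

It follows that $w_0 = \pm u_{\theta_0}$ and $z \in L(\theta_0, r_0)$ for some $\theta_0 \in (0, 2\pi)$ and $r_0 \in E_\eps$. Moreover, $w_0 \notin V$, so $w_0$ is an interior point of $S(C)$ relative to the unit circle. Put $M = M_{f_\tau, z}$. Whenever $\{x \mid u_\theta^\top(x - z) \geq 0\}$ misses $D_{1/2}$, and in particular for $\theta$ near $\theta_0$, one has
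\[
F_{P_\tau, -u_\theta}(z) = \lambda M(\theta) \quad \text{and} \quad F_{P_\tau, u_\theta}(z) = 1 - \lambda M(\theta).
\]
Minimality gives $M'(\theta_0) = 0$. Keep the sign in $w_0 = \pm u_{\theta_0}$ fixed. If $|\theta_0 - \pi| \leq \beta$, then $\pm u_\theta \in S(C)$ for all $\theta \in [\pi - \alpha, \pi + \alpha]$ by \eqref{EqAlpha}. Otherwise, $\pm u_\theta \in S(C)$ on at least one of the intervals $[\theta_0 - \alpha, \theta_0]$ and $[\theta_0, \theta_0 + \alpha]$, since $S(C)$ is the whole circle or an arc of length at least $2\alpha$. In both cases, Lemma \ref{LemRotation}, applied with $\tau h$, provides $w \in S(C)$ with $F_{P_\tau, w}(z) < F_{P_\tau, w_0}(z)$. This is a contradiction. \pend

\subsection{The perturbation}

It remains to find a function $h$ as in Proposition \ref{PropInvisible} for which $|h|$ carries almost the whole mass of $f^*$.

\medskip
{\sc Proof of Theorem \ref{ThmFinite}.} {\bf Step 1: the parameters.} Fix $\eps \leq \eps_0$ so small that
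\begin{equation}
\label{EqEps}
|g_\eps| \leq \frac{\sigma}{4}[\kappa_0]_n \quad \text{and} \quad \int Z(\rho/\eps) \, [\kappa_1]_n \, dx > 1 - \sigma.
\end{equation}
This is possible by \eqref{EqRippleSmall} and because the integral tends to $\int_0^1 Z$ as $\eps \to 0$.

Let $v^1, \ldots, v^N$, $N \geq 1$, be unit vectors which include all elements of $V$. For an integer $l \geq 1$, consider the homogeneous polynomial
\[
T(y) = |y|^{2Nl} - \Big(|y|^{2N} - \prod_{i=1}^N \det(v^i, y)^2\Big)^l
\]
of degree $q = 2Nl$. On the unit circle, it takes values in $[0,1]$, vanishes at the points $\pm v^i$ and tends to $1$ elsewhere as $l \to \infty$. Fix $l$ such that $\int T(\nu) \, [\kappa_1]_n \, dx > 1 - \sigma$.

Finally, let $\Lambda(t) = {\rm Re} \sum_{j \geq 1} s_j e^{ijt}$ be a trigonometric polynomial with $|\Lambda| \leq 1$ such that the mean of $|\Lambda|$ over a period exceeds $1 - \sigma$. A Fej\'er mean of ${\rm sign}(\sin t)$ of high order has these properties.

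\medskip
{\bf Step 2: the definition of $h$.} The test function
\[
\zeta(r) = (1 - 2\sigma) \, r^{-q} \kappa_1(r) Z(r/\eps)
\]
is supported in $E_\eps$. Put $d = n + 2q$ and $\iota = \int_0^\infty e^{it} t^{-1/2} dt = \sqrt\pi \, e^{i\pi/4}$. For a large frequency $\omega$, define
\[
\Psi(r) = {\rm Re} \sum_{j \geq 1} \frac{s_j (j\omega)^{1/2}}{\iota \, (ij\omega)^{d+2}} \, \zeta(r) e^{ij\omega r}
\quad \text{and} \quad
h = T(\partial) \big[\A\Psi^{(n+q+2)}\big]_{n+q}.
\]
By Lemma \ref{LemRegular}, $h$ is $k$ times continuously differentiable and smooth away from the origin. It is supported in $D_{1+\eta}$. As $\omega \to \infty$, the derivatives of $\Psi$ of order $0, \ldots, d+1$ are $O(\omega^{-1/2})$.

For a compactly supported, continuously differentiable function $f$ and a unit vector $u$, differentiating translates of $f$ gives
\[
\int_{\{u^\top x \geq s\}} \partial_i f \, dx = u_i \, \partial_s \int_{\{u^\top x \geq s\}} f \, dx.
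\]
Apply this $q$ times with $s = ra(\theta)$ and use \eqref{EqTangent}. The result is
\[
\Gamma_h(\theta, r) = T(u_\theta) \, \partial_r^q \sum_{i=0}^{n+q} p_{n+q, i}(a(\theta), r) \, \Psi^{(i)}(r).
\]
Only derivatives of $\Psi$ up to order $d$ occur here. Thus $h$ is hidden outside $E_\eps$ with $\|h\| = O(\omega^{-1/2})$. Since $T(\pm v^i) = 0$, its integral vanishes over all halfplanes whose boundary is orthogonal to an element of $V$.

\medskip
{\bf Step 3: the size of $h$.} Uniformly in $r$, one has
\[
\omega^{1/2} e^{-i\omega r} \A(\zeta e^{i\omega \cdot})(r) = \int_0^\infty \zeta(r + t/\omega) \, e^{it} t^{-1/2} \, dt \to \iota \, \zeta(r).
\]
Indeed, an integration by parts bounds the integral over $[t_0, \infty)$ by $(2\sup|\zeta| + \int|\zeta'|) \, t_0^{-1/2}$, while $\zeta(r + t/\omega) \to \zeta(r)$ uniformly for $t \leq t_0$. By the Leibniz rule,
\[
\Psi^{(d+2)}(r) = {\rm Re}\sum_{j \geq 1} s_j \iota^{-1} (j\omega)^{1/2} \zeta(r) e^{ij\omega r} + O(\omega^{-1/2}).
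\]
Hence $\A\Psi^{(d+2)}(r) = \zeta(r)\Lambda(\omega r) + o(1)$ uniformly in $r \geq 0$. The Abel transforms of the lower derivatives of $\Psi$ are $O(\omega^{-1/2})$. Lemma \ref{LemRegular} (b) now yields
\begin{equation}
\label{EqH}
\big| h - (1 - 2\sigma) \, Z(\rho/\eps) \, T(\nu) \, \Lambda(\omega\rho) \, [\kappa_1]_n \big| \leq o(1) \, [\kappa_0]_n.
\end{equation}
For large $\omega$, one therefore has $\|h\| \leq \eps$ and, by \eqref{EqEps},
\[
f^* + g_\eps - |h| \geq \frac{\sigma}{2}[\kappa_0]_n.
\]
So the functions $f_\tau = f^* + g_\eps + \tau h$ have property (1) with $D = D_2$, and Proposition \ref{PropInvisible} gives (3).

By \eqref{EqPolar}, $\rho$ and $\nu$ are independent under $[\kappa_1]_n \, dx$, and $\rho$ has a continuous density. As $\omega \to \infty$, the factor $|\Lambda(\omega\rho)|$ can thus be replaced by its mean. It follows from \eqref{EqH} that $\frac12\int|f_1 - f_{-1}| \, dx = \int|h| \, dx$ has a limit greater than
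\[
(1 - 2\sigma)(1 - \sigma)^3 \geq 1 - 5\sigma > 1 - \delta.
\]
This gives (2) for large $\omega$. \pend

\begin{remark}
The halfspace depth of a compactly supported, $k$ times continuously differentiable density need not even determine its mean. Let $\K = \{\{0\}\}$, so $V = \emptyset$, and fix $\eps$ as in \eqref{EqEps}. Proposition \ref{PropInvisible} applies to $h = [\A\Psi^{(n+2)}]_n$ if $\Psi$ is a small positive multiple of a non-zero, non-negative test function with support in $E_\eps$. By \eqref{EqPolar} and Fubini's theorem, $\int x_2 h \, dx$ is a positive multiple of
\[
\int r^{n+2} \, \Psi^{(n+2)}(r) \, dr = (-1)^n (n+2)! \int \Psi(r) \, dr \neq 0.
\]
\end{remark}

\section{Dependence structures}
\label{SecCopula}

The densities constructed above differ by rapid oscillations. If only the componentwise order is used, the dependence structure can be changed almost at will. Note that $F_{P, \R^2_+}$ determines both marginals by Proposition \ref{PropMarginal}, so whatever it loses concerns the copula. Basic facts on copulas can be found in \cite{Nelsen06}.

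\begin{theorem}
\label{ThmCopula}
For each $\delta \in (0,1)$, there are a univariate distribution function $\Phi$ and a bivariate distribution $\mu_0$, both with smooth and compactly supported densities, such that the following holds. For a copula $A$, let $\mu_A$ have the joint distribution function $A(\Phi(x_1), \Phi(x_2))$, and set $P_A = (1 - \delta)\mu_A + \delta\mu_0$. Then

(1) $F_{P_A, \R^2_+}$ is the same function for all copulas $A$;

(2) the copula of $P_A$ differs from $A$ by at most $3\delta$ in the supremum norm.
\end{theorem}

{\sc Proof.} It is convenient to describe the law of $Y = -X$, where $X$ has the distribution $P_A$. For large $R$, there is a smooth probability density $\varphi$ with support in $[1,R]$ and $\varphi(y) \leq \delta/(6y)$ for $y > 0$. Choose $\Phi$ such that $Y_1$ and $Y_2$ have the density $\varphi$ under $\mu_A$.

Let $\nu_1$ be a distribution with a smooth density supported in $[-2R, 2R] \times [4R, 5R]$ whose first marginal density is at least $1/(3R)$ on $[-R, R]$. Let $\nu_2$ arise from $\nu_1$ by exchanging the coordinates, and let $Y$ have the law $(\nu_1 + \nu_2)/2$ under $\mu_0$. Under $P := P_A$, the variables $Y_1$ and $Y_2$ then have one and the same law, which does not depend on $A$.

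(1) Fix $y \in \R^2$. Let $w \in \R^2_+$ with $w_1 + w_2 = 1$ and put $t = w^\top y$, so that $F_{P,w}(-y) = P(w^\top Y \geq t)$. This number does not depend on $A$ if $w$ is one of the unit vectors $e^1, e^2$. The same is true if $t \notin [1,R]$, since then $\mu_A(w^\top Y \geq t)$ is $1$ for $t < 1$ and $0$ for $t > R$.

{\bf Claim.} If $t \in [1,R]$, then $P(w^\top Y \geq t) \geq P(Y_1 \geq t)$.

By symmetry, let $s = w_2/w_1 \in [0,1]$. The event $\{Y_1 - t + s(Y_2 - t) \geq 0\}$ is compared with $\{Y_1 \geq t\}$ under each component of $P$.

Under $\mu_A$, it contains $\{Y_1 \geq (1+s)t\}$, so at most the probability $(\delta/6)\log(1+s) \leq \delta s/6$ is lost. Under $\nu_1$, it contains $\{Y_1 \geq t - sR\}$, and $[t - sR, t] \subseteq [-R, R]$. Since $\nu_1$ has the weight $\delta/2$, at least $\delta s/6$ is gained. Under $\nu_2$, both events are certain because $Y_1 - t \geq 3R$ and $Y_2 - t \geq -3R$. This proves the claim.

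Since $t \leq \max\{y_1, y_2\}$, the claim gives
\[
F_{P,w}(-y) \geq \min\{F_{P,e^1}(-y), F_{P,e^2}(-y)\} \quad \text{if } t \in [1,R].
\]
All $w$ for which $F_{P,w}(-y)$ might depend on $A$ can therefore be omitted from the infimum.

(2) The joint and the marginal distribution functions of $P_A$ and $\mu_A$ differ by at most $\delta$. The marginals are continuous, and $A$ is $1$-Lipschitz in each variable. This yields the bound $3\delta$. \pend

\begin{example}
If $A$ has a smooth density on $[0,1]^2$, then $P_A$ has a smooth density with compact support. Such copulas, for instance the Bernstein copulas, are uniformly dense in the set of all copulas. Spearman's rank correlation $12\int A - 3$ is continuous in the supremum norm. So there are three smooth, compactly supported densities with identical lower $\R^2_+$-quantiles whose rank correlations are as close as desired to $-1$, $0$ and $1$.
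\end{example}

\begin{remark}
The error in (2) cannot be removed. Let $X$ and $X^c$ be bounded random vectors with the same lower $\R^2_+$-distribution function, and let $X^c$ be comonotone. They have the same marginal distribution functions $F_1, F_2$, with quantile functions $q_1, q_2$, and the common cone distribution function is $\min\{F_1(z_1), F_2(z_2)\}$. Evaluating it at $(q_1(p), q_2(p))$ shows that the $p$-quantile of $X_1 + X_2$ is at most $q_1(p) + q_2(p)$, which is the $p$-quantile of $X^c_1 + X^c_2$. The two sums have equal means and hence equal laws. So the covariances agree, and Hoeffding's covariance formula together with the upper Fr\'echet bound shows that $X$ has the law of $X^c$. This is in essence the characterization of comonotonicity in \cite{IK25}.
\end{remark}

\section{Conclusions}

For a cone generated by two linearly independent vectors, the quantile sets computed in \cite{HK22} distinguish any two empirical distributions. At the population level, however, no finite collection of orders identifies all compactly supported densities, even if the halfspace depth is added. Agreement of quantile sets therefore does not, without further assumptions, imply equality of the populations. For the componentwise order alone, it does not even imply that their rank correlations have the same sign.

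Two questions are not settled here. First, the densities in Theorem \ref{ThmFinite} are only shown to have finitely many derivatives at one boundary point, and it remains open whether they can be chosen smooth on all of $\R^2$ for every finite family. Secondly, placing the planar examples in a two-dimensional subspace shows that the halfspace depth does not determine compactly supported, atomless distributions in any $\R^d$ with $d \geq 2$, but for $d \geq 3$ these examples have no density. Absolutely continuous examples with compact support in higher dimensions are not obtained by the present construction.

\end{document}
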